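\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\myref}[1]{\textbf{\nameref{#1}}}

\begin{document}

\title{Simulating Structural Plasticity of Evenly Spread Neurons Exactly and in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Model of Structural Plasticity, a neuron chooses the partner for a new synapse with probability proportional to the partner's number of vacant dendritic elements times a Gaussian of their distance.
Czappa et al.\ (JPDC 2023) proved that a Barnes--Hut approximation of this choice takes time $O(n\log n)$ for $n$ neurons.
We remove both the logarithm and the approximation when the neurons are evenly spread, for example, when their octree has height $\log_8 n+O(1)$.
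On a real RAM, all neurons can then draw independent partners from the exact distribution in expected time $O(n+V)$, where $V$ is the total number of vacant dendritic elements.
This holds for every kernel width and every placement of the vacancies.
If the number of vacancies per neuron is bounded, $p$ shared-memory processors need expected time $O(n/p+\log^2 n)$.
\end{abstract}

\maketitle

\section*{Introduction}
Rinke et al.~\cite{Rinke2018} made the Model of Structural Plasticity (MSP)~\cite{Butz2013} usable for very large networks by approximating its partner search with a variant of the Barnes--Hut algorithm~\cite{Barnes1986}.
Czappa, Gei{\ss}, and Wolf~\cite{Czappa2023} showed that, for a balanced octree and a fixed accuracy parameter, this search takes time $\Theta(n\log n)$, and $\Theta(n/p\cdot\log n+p)$ on $p$ ranks.
A further gain therefore needs a different algorithm.
N\"ottgen et al.~\cite{Noettgen2022} reached $O(n/p+p)$ with the fast multipole method, but through a coarser approximation in which the neurons of a box choose a target box together.
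Standard tools for Gaussian kernels do not remove this trade-off.
The additive error of the fast Gauss transform~\cite{Greengard1991} does not control the choice of a neuron that is far from all vacancies, and the cost of the neighbor sampler of Bakshi et al.~\cite{Bakshi2022} depends on a lower bound for the kernel values.

In this paper, we show that evenly spread neurons can draw \emph{independent} partners from the \emph{exact} MSP distribution in expected time
$$O\bigl(n+\min(V,\;n\log\log W)\bigr).$$
Here, $V$ is the total number of vacant dendritic elements and $W\ge4$ bounds their number per neuron.
For $V=O(n)$, the runtime is $O(n)$, which is optimal because $n$ partners are reported.
``Evenly spread'' is a density condition that we define below.
It includes the balanced octrees of height $\log_8n+O(1)$, but not every octree of height $O(\log n)$.

The central step is a pruning rule that compares only pairs of cells with the same midpoint.
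It is an algorithmic use of Minty's observation that a monotone set of pairs $(q,x)$ is parametrized by $q+x$~\cite{Minty1962}.
Monotonicity also underlies matrix searching~\cite{Aggarwal1987} and linear-time distance transforms~\cite{Felzenszwalb2012}; the latter need points on a lattice.
We further borrow the extreme points of strips from Bentley et al.~\cite{Bentley1982}, the factorization of a kernel around two cell centers from butterfly algorithms~\cite{Candes2009}, and rejection sampling over pairs of cells from Bringmann et al.~\cite{Bringmann2019}.

The assumptions and the algorithm are given in \myref{sec:search}.
We prove exactness and the runtime in \myref{sec:runtime}, and treat several processors in \myref{sec:parallel}.

\section*{Exact Partner Search}
\label{sec:search}
Neuron $j$ has a position $x_j\in\mathbb{R}^3$ and $w_j\in\{0,1,2,\dots\}$ vacant dendritic elements.
We call it a \emph{target} if $w_j\ge1$.
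We assume at least two targets, since the search is trivial otherwise.
Let $V=\sum_jw_j$ and $W=\max(4,w_1,\dots,w_n)$.
For a kernel width $\sigma>0$, the MSP lets neuron $i$ choose $j$ with probability $r_{ij}/Z_i$, where
\begin{equation}
r_{ij}=w_j\,e^{-\|x_i-x_j\|^2/\sigma^2}\quad(j\ne i),\qquad r_{ii}=0,\qquad Z_i=\sum_jr_{ij}.
\label{eq:msp}
\end{equation}
As in~\cite{Czappa2023}, we consider one update step in which every neuron searches for one partner.
We use a real RAM on which arithmetic, comparisons, rounding, $\exp$, $\ln$, and a uniform random number take constant time.
An \emph{alias table} for $m$ weights is built in time $O(m)$ and draws an index with probability proportional to its weight in constant time~\cite{Vose1991}.

\paragraph{Cells}
The neurons lie in a given box $\Omega=[0,L_1)\times[0,L_2)\times[0,L_3)$ with $L_t\in\{1,4,16,\dots\}$.
Put $N=L_1L_2L_3$ and $L=\max_tL_t$.
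For $s=1,2,4,\dots,L$, the \emph{cells} of side $s$ are the cubes $s(\alpha+[0,1)^3)$ with index $\alpha\in\mathbb{Z}^3$ that meet $\Omega$.
There are $N/\nu(s)$ of them, where
$$\nu(s)=\prod_{t=1}^3\min(s,L_t),\qquad s\le\nu(s)\le s^3.$$
The cells form an octree.
We store the neurons in its depth-first order, so that each cell is an index range.
One counting sort produces this order for the whole simulation.
The centers of the cubes $A,B,A',B'$ are written $a,b,a',b'$.

Let $u$ be the smallest of $1,2,4,\dots,\sqrt L$ with $u^3\ge\sigma^2$, or $u=\sqrt L$ if there is none.
The cells of side $s_0=u^2$ are the \emph{base cells}, and the powers of two $s$ with $s_0\le s<L$ are the \emph{levels}.
This choice gives
\begin{equation}
u^3<8\sigma^2\ \text{ if }u\ge2,\qquad\qquad \sigma^2\le s^{3/2}\ \text{ on every level }s.
\label{eq:scales}
\end{equation}

\paragraph{Evenly spread neurons}
We call the neurons \emph{evenly spread} if, for a constant $\kappa$,
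\begin{equation}
N\le\kappa n\quad\text{and every base cell contains at most }\kappa\,\nu(s_0)\text{ neurons.}
\label{eq:even}
\end{equation}
Then $N=\Theta(n)$, and a cell of side $s\ge s_0$ contains at most $\kappa\,\nu(s)$ neurons.
All hidden constants below depend only on $\kappa$.
The condition does not restrict which neurons are targets.
Since the unit of length is free, it covers the following cases.
\begin{itemize}
\item The domain is a cube, and its octree with at most one neuron per leaf has height at most $\log_8n+h$ for a constant $h\ge0$.
Scale the cube so that $L$ is the least power of four with $L^3\ge n$.
Then $N<64n$, and a unit cell holds at most $8^h$ neurons, so~\eqref{eq:even} holds for every $\sigma$.
\item The neurons keep a constant minimum distance, and $N=O(n)$.
Again $\sigma$ is arbitrary, and $\Omega$ may be a thin sheet.
\item The positions are independent and uniform in a cube scaled as in the first case, and $\sigma\ge(\ln n)^{1/4}$.
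Either the root is the only base cell, or $s_0^3\ge\sigma^4\ge\ln n$.
In the latter case, the Chernoff bound shows that a base cell holds more than $6s_0^3$ neurons with probability at most $2^{-6s_0^3}\le n^{-4}$.
So~\eqref{eq:even} holds with probability $1-O(n^{-3})$.
\end{itemize}

\paragraph{Discarding pairs of cells}
The \emph{cost} of a target $j$ at a point $q$ is
$$c(q,j)=\|q-x_j\|^2-\sigma^2\ln w_j,$$
so that $r_{ij}=e^{-c(x_i,j)/\sigma^2}$ for $j\ne i$.
Let $A$ and $B$ be cells of side $s$, where $B$ contains a target.
A deterministic subroutine, given later, returns a \emph{representative} target $j(A,B)$ in $B$ with
\begin{equation}
F(A,B):=c\bigl(a,j(A,B)\bigr)\le c(a,j)+2s^2\quad\text{for all targets }j\text{ in }B.
\label{eq:rep}
\end{equation}

We process ordered pairs of cells from the top of the tree down.
The pair (root, root) \emph{survives}.
On level $s$, a pair $(A,B)$ is a \emph{candidate} if the pair of its parents survived and $B$ contains a target.
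Its \emph{diagonal} is the vector $a+b$.
A candidate $(A,B)$ meets the Discarding Criterion (DC) if another candidate $(A',B')$ on the same level satisfies
\begin{equation*}
a'+b'=a+b,\qquad B'\ne A,\qquad F(A,B)-F(A,B')\ge8s\,\|a-a'\|.
\tag{DC}
\end{equation*}
These candidates are \emph{discarded}, and all others survive.

Let $A_s(i)$ be the cell of side $s$ that contains neuron $i$.
A target $j$ is \emph{retained} for $i$ if $(A_{s_0}(i),A_{s_0}(j))$ survives.
Otherwise, $(A_s(i),A_s(j))$ is discarded on exactly one level $s$.
Discarded pairs are stored, and their targets can still be chosen.
Each neuron repeatedly proposes a retained or a discarded target according to an upper bound $\hat r_{ij}\ge r_{ij}$, and accepts it with probability $r_{ij}/\hat r_{ij}$.
Algorithm~\ref{alg:search} lists the steps.

\begin{algorithm}
\caption{The exact partner search. The next section defines $\hat r_{ij}$ and $\mu_i$, shows $\sum_i\mu_i=O(n)$, and proves the stated costs for evenly spread neurons.}
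\label{alg:search}
\begin{algorithmic}[1]
\State Build the tables for representatives \Comment{$O(n+V)$}
\For{$s=L/2,L/4,\dots,s_0$}
  \For{all diagonals of level $s$} \Comment{$O(N/\nu(s))$ iterations}
    \State Collect the candidates \Comment{$O(1)$}
    \State Discard those that meet the DC \Comment{$O(\nu(s)s_0/s+\log s)$}
  \EndFor
\EndFor
\State Build the tables for proposals \Comment{$O(n)$}
\For{all neurons $i$}
  \Repeat \Comment{$O(\mu_i)$ expected iterations}
    \State Propose a neuron $j$ \Comment{$O(1)$}
  \Until{$j$ is accepted, with probability $r_{ij}/\hat r_{ij}$}
  \State Report $j$ as the partner of $i$
\EndFor
\end{algorithmic}
\end{algorithm}

\section*{A Linear Runtime Bound}
\label{sec:runtime}
We first show that discarded targets have small weight and that few pairs survive.
We then construct the representatives and the proposals.
The first two steps use the identity
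\begin{equation}
c(q,j)-c(q,j')=c(q',j)-c(q',j')+2(q-q')\cdot(x_{j'}-x_j).
\label{eq:identity}
\end{equation}
For distinct candidates $(A,B)$ and $(A',B')$ on one diagonal of level $s$, put $\delta=a-a'=b'-b$.
Then
\begin{equation}
\|\delta\|\ge s,\qquad\|x_{j'}-x_j-\delta\|\le\sqrt3\,s\quad\text{for }j\text{ in }B\text{ and }j'\text{ in }B'.
\label{eq:delta}
\end{equation}

\paragraph{Discarded targets have small weight}
Suppose that $(A,B)$ is discarded because of $(A',B')$.
Let $i$ be a neuron in $A$, let $j$ be a target in $B$, and put $j'=j(A,B')$.
We apply~\eqref{eq:identity} with $q=x_i$ and $q'=a$.
Using $\|x_i-a\|\le\sqrt3s/2$, \eqref{eq:rep}, and~\eqref{eq:delta}, we obtain
\begin{align*}
c(x_i,j)-c(x_i,j')
&\ge F(A,B)-2s^2-F(A,B')-\sqrt3\,s\,(\|\delta\|+\sqrt3\,s)\\
&\ge(8-\sqrt3)\,s\|\delta\|-5s^2\;\ge\;s^2.
\end{align*}
The condition $B'\ne A$ ensures $j'\ne i$, and hence $r_{ij}\le e^{-s^2/\sigma^2}r_{ij'}$.
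With $R_i=\max_kr_{ik}>0$ and~\eqref{eq:scales}, this gives
\begin{equation}
r_{ij}\le e^{-\sqrt s}\,R_i\qquad\text{whenever }(A_s(i),A_s(j))\text{ is discarded.}
\label{eq:tail}
\end{equation}
In particular, every target that attains $R_i$ is retained for $i$.

\paragraph{Each diagonal has a constant number of candidates}
Suppose that two distinct pairs $(A,B)$ and $(A',B')$ survive on the same diagonal, and that $(A',B')\ne(B,A)$.
Because $b'-a=b-a'$, we have both $B'\ne A$ and $B\ne A'$.
Neither pair discards the other, so
$$\Delta:=F(A,B)-F(A,B')+F(A',B')-F(A',B)<16s\|\delta\|.$$
Put $j=j(A,B)$ and $j'=j(A',B')$.
By~\eqref{eq:rep}, we have $F(A,B')\le c(a,j')+2s^2$ and $F(A',B)\le c(a',j)+2s^2$.
Now~\eqref{eq:identity} and~\eqref{eq:delta} yield
\begin{align*}
\Delta&\ge c(a,j)-c(a,j')+c(a',j')-c(a',j)-4s^2\\
&=2\delta\cdot(x_{j'}-x_j)-4s^2\\
&\ge2\|\delta\|^2-(2\sqrt3+4)\,s\|\delta\|.
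\end{align*}
The two bounds imply $\|\delta\|<(10+\sqrt3)s<12s$.
A pair on a given diagonal is determined by its first cell.
Counting the exception $(B,A)$ as well, at most $K=23^3+1$ pairs survive per diagonal.

The children of a pair with indices $(\alpha,\beta)$ have indices $(2\alpha+\epsilon,2\beta+\epsilon')$ with $\epsilon,\epsilon'\in\{0,1\}^3$.
Given the diagonal of a child pair and $\epsilon$, parity determines $\epsilon'$ and thus the diagonal of the parents.
Every diagonal therefore has at most $8K$ candidates, which can be collected in constant time.
Level $s$ has at most $8N/\nu(s)$ diagonals.
Altogether,
\begin{equation}
\text{level $s$ has $O(N/\nu(s))$ candidates and evaluations of $F$.}
\label{eq:count}
\end{equation}

\paragraph{Representatives in light cells}
Scanning all of $B$ for each evaluation would cost $O(n)$ per level and bring the logarithm back.
Call a cell $B$ of side $s$ \emph{light} if $\sigma^2\ln w_j\le s^2$ for all its targets, and \emph{heavy} otherwise.
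One bottom-up pass stores a target of largest $w_j$ in each cell and decides this.
With $y=a-b$, we have
$$c(a,j)=\|y\|^2-2y\cdot(x_j-b)+\|x_j-b\|^2-\sigma^2\ln w_j.$$
In a light cell, the last two terms vary by at most $3s^2/4$ and $s^2$, respectively.
Any target that maximizes $y\cdot x_j$ thus satisfies~\eqref{eq:rep}.
For $y=0$, we return the stored target.

For every axis $t$ with $L_t>s$, we divide the base cells of $B$ into \emph{columns} of $s/s_0$ cells parallel to that axis.
There are $\nu(s)s_0/(\nu(s_0)s)$ columns.
For each, we store its first and last base cell that contains a target, if any.
For $s>s_0$, a column consists of two columns of children, so its entries take constant time to compute.
These tables cost $O(Ns_0/s)$ on level $s$.

Given $y\ne0$, choose $t$ with $|y_t|$ maximal.
Then $L_t>s$, because $a_t\ne b_t$.
Suppose $y_t>0$; the other sign is symmetric.
In each column along axis $t$, we scan the last base cell with a target and the two cells before it.
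Let $k$ be a target in that last cell and $j$ an unscanned target of the same column.
The $t$-th coordinate of $x_k-x_j$ exceeds $2s_0$, and the other two have absolute value below $s_0$.
Hence $y\cdot x_k>y\cdot x_j$, and the scan finds a maximizer.
It inspects at most $3\kappa\nu(s_0)$ neurons per column, and so takes time $O(\nu(s)s_0/s)$.
By~\eqref{eq:count}, all tables and all evaluations in light cells cost
\begin{equation}
\sum_{\text{levels }s}O(Ns_0/s)=O(n).
\label{eq:light}
\end{equation}

\paragraph{Representatives in heavy cells}
Here we have two options.
The first is to scan the whole cell, which costs $O(n)$ per level by~\eqref{eq:count}.
Heavy cells exist only for $s<\sigma\sqrt{\ln W}$, while~\eqref{eq:scales} gives $s\ge\sigma$ on every level.
Only $O(\log\log W)$ levels are affected, and the total is $O(n\log\log W)$.

The second option is to preprocess the heavy cells.
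By~\eqref{eq:scales}, each contains a target with $w_j>e^{\sqrt s}$, so level $s$ has at most $Ve^{-\sqrt s}$ of them.
For two targets, $c(q,j)-c(q,j')$ is affine in $q$.
The non-constant differences within a cell define $O(s^6)$ planes, and the order of the costs is fixed on each face of their arrangement.
An arrangement of $m$ planes in $\mathbb{R}^3$ can be preprocessed in time polynomial in $m$ so that a point is located in time $O(\log m)$~\cite{Chazelle1993}.
Labeling every face with a cheapest target also takes polynomial time.
For an absolute constant $C$, preprocessing and queries together cost
$$\sum_{\text{levels }s}O\Bigl(Ve^{-\sqrt s}s^C+\frac{N}{\nu(s)}\log(2s)\Bigr)=O(V+n).$$
With the cheaper option, lines 1--7 take time $O(n+\min(V,n\log\log W))$.

\paragraph{Proposals for retained targets}
Fix a surviving pair $(A,B)$ of base cells.
We construct upper bounds $\hat r_{ij}$ for the neurons $i$ in $A$ and the targets $j$ in $B$.
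After $O(\nu(s_0))$ preprocessing, each $i$ will be able to compute $\sum_{j\text{ in }B}\hat r_{ij}$ and to draw $j$ proportionally to $\hat r_{ij}$ in constant time.
If $u=1$, both cells hold at most $\kappa$ neurons, and we simply tabulate $\hat r_{ij}=r_{ij}$.

Let $u\ge2$, and put $\xi_i=x_i-a$ and $\eta_j=x_j-b$.
Expanding the squared distance gives $r_{ij}=f_i\,g_j\,e^{2\xi_i\cdot\eta_j/\sigma^2}$ for $j\ne i$, where
$$f_i=e^{(\|a-b\|^2-\|x_i-b\|^2)/\sigma^2},\qquad g_j=w_j\,e^{-\|a-x_j\|^2/\sigma^2}.$$
Call the cells of side $u$ \emph{blocks}.
Define $\bar\xi_i$ and $\bar\eta_j$ like $\xi_i$ and $\eta_j$, with each neuron moved to the center of its block.
This moves a vector by at most $\sqrt3u/2$, and all four vectors have length at most $\sqrt3u^2/2$.
By~\eqref{eq:scales},
$$|2\xi_i\cdot\eta_j-2\bar\xi_i\cdot\bar\eta_j|\le3u^3<24\sigma^2.$$
We therefore define
\begin{equation}
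\hat r_{ij}=e^{24}f_i\,g_j\,e^{2\bar\xi_i\cdot\bar\eta_j/\sigma^2},
\quad\text{so that}\quad r_{ij}\le\hat r_{ij}\le e^{48}r_{ij}\ \text{ for }j\ne i.
\label{eq:hat}
\end{equation}
The term $j=i$ could dominate the sum although $r_{ii}=0$.
To prevent this, choose in each block of $B$ a target with the largest $g_j$ as its \emph{leader}.
If $A=B$ and $i$ is a leader, we set $\hat r_{ii}=0$.
For any other target $i$, the value $\hat r_{ii}$ from~\eqref{eq:hat} is at most $\hat r_{i\ell}$, where $\ell\ne i$ leads its block.
In both cases, the term $j=i$ at most doubles the sum.

We split the targets of each block of $B$ into two \emph{groups}: the leader and the rest.
Each nonempty group gets an alias table for its weights $g_j$, and we store their sum $G$.
Each block of $A$ gets an alias table over the groups, with weights $G\,e^{2\bar\xi\cdot\bar\eta/\sigma^2}$, and we store their sum too.
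If $A=B$, each leader gets its own version of this table that omits its own group.
Drawing a group and then a member selects $j$ proportionally to $\hat r_{ij}$.

A base cell has $m=\nu(s_0)/\nu(u)$ blocks.
Since $\min(u^2,L_t)\le\min(u,L_t)^2$, we have $\nu(s_0)\le\nu(u)^2$, and thus $m^2\le\nu(s_0)$.
The tables for $(A,B)$ consequently cost $O(\nu(s_0)+m^2)=O(\nu(s_0))$, as claimed.

Finally, each neuron $i$ gets an alias table over the surviving pairs $(A_{s_0}(i),B)$, with weights $\sum_{j\text{ in }B}\hat r_{ij}$.
There are $O(N/\nu(s_0))$ surviving base pairs, and each occurs in at most $\kappa\nu(s_0)$ of these tables.
All tables together take time $O(n)$.
Let $\hat Z_i$ be the sum of $\hat r_{ij}$ over the targets retained for $i$.
Neuron $i$ can now draw a retained target with probability $\hat r_{ij}/\hat Z_i$ in constant time.
Since a target that attains $R_i$ is retained,
\begin{equation}
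R_i\le\hat Z_i\le2e^{48}Z_i.
\label{eq:mass}
\end{equation}

\paragraph{Drawing the partner}
For a cell $A$, let $d(A)$ be the number of discarded pairs $(A,B)$, which we store in an array.
With $s$ ranging over the levels, define
$$\lambda_s=\kappa s^4e^{-\sqrt s},\qquad
\Lambda=\sum_s\lambda_s=O(1),\qquad
\mu_i=1+\sum_s\frac{d(A_s(i))}{s}.$$
One top-down pass computes all $\mu_i$ in time $O(n)$.
By~\eqref{eq:count},
\begin{equation}
\sum_i\mu_i\le n+\sum_s\frac{\kappa\nu(s)}{s}\cdot O\Bigl(\frac{N}{\nu(s)}\Bigr)=O(n).
\label{eq:mu}
\end{equation}

A \emph{trial} of neuron $i$ (lines 11--12) takes constant time and works as follows.
With probability $1/(1+\mu_i\Lambda)$, it proposes a retained target as above.
Otherwise, it draws a level $s$ with probability $\lambda_s/\Lambda$ from a global alias table and sets $A=A_s(i)$.
If $d(A)=0$, the trial fails.
If not, it picks a discarded pair $(A,B)$ uniformly and proposes a uniform neuron $j$ among the $n_B$ neurons of $B$.
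For such a proposal, we define
$$\hat r_{ij}=\frac{\hat Z_i\,\mu_i\,\lambda_s}{d(A)\,n_B}\;\ge\;\hat Z_i\,e^{-\sqrt s}\;\ge\;r_{ij}.$$
The first inequality uses $\mu_i\ge d(A)/s$ and $n_B\le\kappa s^3$.
The second uses~\eqref{eq:tail} and~\eqref{eq:mass}.
In either branch, the proposal is accepted with probability $r_{ij}/\hat r_{ij}\le1$.
In particular, $i$ itself and neurons without vacancies are never accepted.

Every target $j$ is either retained or lies in exactly one discarded pair of $i$.
In both cases, a trial proposes it with probability $\hat r_{ij}/(\hat Z_i(1+\mu_i\Lambda))$ and returns it with probability
$$\frac{r_{ij}}{\hat Z_i\,(1+\mu_i\Lambda)}.$$
This is proportional to $r_{ij}$, so the first successful trial returns $j$ with probability exactly $r_{ij}/Z_i$.
The tables are deterministic and each neuron uses its own random numbers, so the partners are independent.
By~\eqref{eq:mass}, a trial succeeds with probability
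\begin{equation}
\frac{Z_i}{\hat Z_i(1+\mu_i\Lambda)}\ge\frac{1}{2e^{48}(1+\mu_i\Lambda)}.
\label{eq:success}
\end{equation}
Neuron $i$ thus needs $O(\mu_i)$ trials in expectation, and~\eqref{eq:mu} bounds their total by $O(n)$.
We have proved the following result.

\begin{theorem}
Let $n$ neurons be evenly spread in the sense of~\eqref{eq:even}, with kernel width $\sigma>0$ and arbitrary vacancy numbers $w_j$.
On a real RAM, one partner per neuron can be drawn, independently and with exactly the probabilities $r_{ij}/Z_i$ of~\eqref{eq:msp}, in expected time
$$O\bigl(n+\min(V,\;n\log\log W)\bigr).$$
The hidden constant depends only on $\kappa$.
\end{theorem}

Neurons with several vacant axonal elements can reuse the tables.
Each further round of independent draws takes expected time $O(n)$.

\section*{Complexity in the Parallel Case}
\label{sec:parallel}
The analysis in~\cite{Czappa2023} charges constant time for visiting a node, even if another rank owns it.
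We adopt unit-cost access by working on a CREW PRAM with $p$ real-RAM processors.
The neurons are given in depth-first order, together with the index ranges of the cells.
Sums, minima, and prefix sums of $m$ numbers take work $O(m)$ and depth $O(\log m)$.
The same holds for building an alias table~\cite[Theorem~1]{Huebschle2019}.
We distribute each batch of such tasks over the processors with prefix sums of their sizes.

The bottom-up and top-down passes have $O(\log n)$ stages.
Within a level, the diagonals are independent.
Each owns an array slot of constant size, reads at most eight slots of the previous level, and computes a constant number of representatives.
We scan heavy cells, so each representative is found by one minimum computation.
Each stage has depth $O(\log n)$, and the total work is $O(n\log\log W)$.

We also need the pairs grouped by their first cell, which requires no sorting.
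Suppose that the survivors of one level are grouped in this way.
For each child cell $A$, reserve eight entries per survivor of its parent; prefix sums give their positions.
Every entry looks up its status in the slot of its diagonal.
Further prefix sums extract the surviving and the discarded pairs of $A$.
This takes work $O(N/\nu(s))$ and depth $O(\log n)$ on level $s$.
The tables for retained targets need a constant number of batches of sums, maxima, and alias tables, of total size $O(n)$.
Lines 1--8 therefore take time $O(n/p\cdot\log\log W+\log^2n)$.

Some neurons may need many trials, so we run the trials in rounds.
In round $k=0,1,2,\dots$, each unfinished neuron performs its next $2^k$ trials in parallel and keeps the successful one with the lowest index, if there is one.
This preserves the distribution and at most doubles the number of trials.
A round with $m_k$ trials takes time $O(m_k/p+k+\log n)$, and the expected value of $\sum_km_k$ is $O(n)$.
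By~\eqref{eq:mu} and~\eqref{eq:success}, every trial succeeds with probability at least $1/(C'n)$ for a constant $C'$.
Round $k$ is thus needed with probability at most $n\exp(-(2^k-1)/(C'n))$.
Beyond $k=O(\log n)$, this decays doubly exponentially, so the terms $k+\log n$ contribute $O(\log^2n)$ in expectation.

\begin{theorem}
For evenly spread neurons stored in depth-first order, a CREW PRAM with $p$ real-RAM processors draws exact and independent partners in expected time
$$O(n/p\cdot\log\log W+\log^2n).$$
For bounded $W$, this is $O(n/p+\log^2n)$.
\end{theorem}

Table~\ref{tab:compare} places these bounds next to the earlier ones.
Since $n/p+p\ge2\sqrt n$, our parallel bound for bounded $W$ is asymptotically no larger than that of the multipole approximation for any $p$.
It gives linear speedup up to $p=n/\log^2n$.
It does not account for message latency on a distributed machine.

\begin{table}
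\centering
\begin{tabular}{l|l|l|l}
Method & Distribution & Sequential & Parallel\\
\hline
Barnes--Hut~\cite{Czappa2023} & approximate & $O(n\log n)$ & $O(n/p\cdot\log n+p)$\\
Multipole~\cite{Noettgen2022} & approximate & $O(n)$ & $O(n/p+p)$\\
This paper & exact & $O(n)$ & $O(n/p+\log^2n)$
\end{tabular}
\caption{The cost of one partner search per neuron, for an octree of height $\log_8n+O(1)$ and bounded $W$. Our bounds hold in expectation. The earlier parallel bounds refer to MPI ranks, and ours refers to a PRAM.}
\label{tab:compare}
\end{table}

\section*{Conclusion}
For evenly spread neurons, the partner search of the MSP needs no approximation, and its expected runtime is linear in the number of neurons and vacant dendritic elements.
Two facts make this possible.
Only a constant number of cell pairs survive on each diagonal, and the cost of comparing them decreases geometrically toward the root.
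Neither requires vacancies close to the searching neuron, so the bound also covers large regions without any vacancy.

The result is asymptotic.
Constants such as $23^3$ and $e^{48}$ were chosen to keep the proofs short, and we have not studied finite precision or measured an implementation.
The Barnes--Hut analysis also applies to octrees of height $O(\log n)$ that violate~\eqref{eq:even}.
We leave open how fast an exact search can be for such clustered positions.

\end{document}
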